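\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bb}[1]{\mathbb{#1}}
\renewcommand{\v}[1]{\boldsymbol{#1}}
\newcommand{\m}[1]{\mathrm{#1}}
\newcommand{\cc}[1]{\mathcal{#1}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Pb}{\overline\Phi}

\begin{document}

\title{Quasi-Polynomial Estimation of the Right Tail of Sums of Nonnegatively Correlated Log-Normals, and the Cost of Negative Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficiency results for the right tail $\ell$ of a sum of $d$ dependent log-normals describe a limit in which the threshold grows and $d$ is fixed. They can be badly misleading before that limit is reached. We construct an unbiased estimator, a finite mixture of exponential tilts, whose guarantee involves no limit. If the correlations are nonnegative, it attains relative error $\varepsilon$ in $\varepsilon^{-2}\exp\{\cc O(\ln^4(2d+\ln(1/\ell)))\}$ real-number operations, uniformly over all means, variances and thresholds. For a general covariance matrix the exponent is multiplied, up to logarithms, by the square of a known bound on a \emph{cancellation index}. This index equals one exactly when no correlation is negative. Under the randomized exponential time hypothesis, no algorithm can replace the square by a smaller power. Without a bound on the index, approximating $\ell$ within a factor $e^d$ is NP-hard under randomized reductions. Finally, we show that finite mixtures of tilts cannot have both polynomial size and polynomial relative variance, even for independent summands.
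\end{abstract}

\noindent\textbf{Keywords} Log-normal distribution $\cdot$ Rare-event simulation $\cdot$ Importance sampling $\cdot$ Pre-limit efficiency $\cdot$ Second-order efficiency $\cdot$ Computational complexity

\section{Introduction}

Let $\ln\v X\sim\mathsf N(\v\nu,\Sigma)$, with $\Sigma$ positive definite, and consider the right tail of the sum of log-normals,
\[
\ell=\bb P(X_1+\cdots+X_d\geq\gamma),\qquad L=\ln(1/\ell).
\]
This is the probability that an Asian or basket call ends in the money in the Black-Scholes model, or that a portfolio of log-normal claims exhausts its reserve. Crude Monte Carlo needs about $e^L$ samples to estimate it.

Asmussen and Rojas-Nandayapa \cite{AR} proved that $\ell$ is asymptotic to $\sum_i\bb P(X_i\geq\gamma)$ as $\gamma\uparrow\infty$. Estimators with vanishing relative error in this limit were given in \cite{ABJR,KH}, and an estimator with a single exponential tilt in \cite{GT}. Botev, Salomone and Mackinlay \cite{BSM} then showed how little the limit may say about a given problem. In one of their examples, with $d=10$ and correlation $0.9$, the asymptotic formula is wrong by a factor of $10^{37}$. In others, an estimator with vanishing relative error misses $\ell$ by many orders of magnitude while reporting a tiny standard error. They identify positive correlation as both the most relevant and the most troublesome case, and propose an estimator with $d$ tilts that performs well in their experiments. Its guarantee, however, is again a limit as $\gamma\uparrow\infty$ with $d,\v\nu,\Sigma$ fixed.

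Their findings raise the question whether any estimator of moderate cost is provably accurate \emph{in the pre-limit}, for every dimension and threshold. We show that the answer depends on the signs of the correlations, through a number $\kappa(\Sigma)\geq1$ that we call the cancellation index.

\paragraph{Nonnegative correlations.} Here $\kappa(\Sigma)=1$. We give an unbiased estimator whose cost and relative variance are at most $\exp\{\cc O(\ln^4(2d+L))\}$, with an absolute constant (Theorem~\ref{thm:main}). Nothing is assumed about the means, the variances, the threshold or the pattern of the correlations. The same kind of bound holds for each fixed moment, which gives a non-asymptotic form of the second-order efficiency advocated in \cite{BSM} (Corollary~\ref{cor}).

\paragraph{General correlations.} Given an integer $K\geq\kappa(\Sigma)$, the bound becomes $\exp\{\cc O(K^2\ln^4(2Kd+L))\}$. It remains quasi-polynomial for correlation matrices of bounded condition number, whatever their signs, and for Black-Scholes models driven by such matrices, whatever the number of monitoring dates.

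\paragraph{Lower bounds.} Under the randomized exponential time hypothesis, no algorithm can replace $K^2$ by $K^{2-\epsilon}$. For unrestricted $\Sigma$ even a very crude approximation is NP-hard under randomized reductions (Theorem~\ref{thm:hard}). For finite mixtures of tilts, the power $4$ of the logarithm cannot be lowered below $2$, even when $\Sigma=\m I$ (Theorem~\ref{thm:iid}).

\paragraph{Related work.} For independent integer-valued summands, Li and Shi \cite{LS} gave a fully polynomial approximation scheme. Barvinok \cite{Ba} approximates Gaussian integrals of $\exp(\sum_i\phi_i)$ when the $\phi_i$ have small Lipschitz constants and limited dependence. Wang, Katsevich and Tong \cite{WKT} obtain pre-asymptotic bounds for importance sampling based on local approximations of the boundary and the density. We know of no earlier quasi-polynomial guarantee that covers all nonnegatively correlated log-normal sums at all thresholds.

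Mixing tilts over the dominating points of a rare event goes back to Sadowsky and Bucklew \cite{SB}. Bai et al.\ \cite{BHLZ} discuss the cost of finding these points in high dimension. The idea of controlling a large deviation by covering a set of gradients comes from Chatterjee and Dembo \cite{CD} and Eldan \cite{El}, and our greedy approximation step adapts the perceptron argument for covering numbers used by Zhang \cite{Zh}. What is new in the construction is an iteration. A half-space that roughly locates the rare event determines the normal to its boundary up to a few possibilities, and that normal supplies a better half-space.

\medskip
Section~\ref{sec:index} defines the cancellation index. Section~\ref{sec:est} constructs the estimator and proves its efficiency, and Section~\ref{sec:lower} gives the lower bounds. The longer proofs are in the Appendix.

\section{The Cancellation Index}
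\label{sec:index}

Let $\v a_1,\ldots,\v a_d$ be the rows of a Cholesky factor of $\Sigma$, and put $\sigma_i=\|\v a_i\|$ and $\v u_i=\v a_i/\sigma_i$. Under $\bb P$ let $\v Z\sim\mathsf N(\v0,\m I)$, with density $\phi$, and let $\Pb$ be the standard normal tail function. Then $\ell=\bb P(\v Z\in A)$, where
\[
S(\v z)=\sum_{i=1}^d\exp(\nu_i+\sigma_i\v u_i^\top\v z),\qquad A=\{\v z:S(\v z)\geq\gamma\}.
\]
The \emph{cancellation index} $\kappa(\Sigma)$ is the least $\kappa\geq1$ such that
\[
\v v^\top\Sigma\v v\leq\kappa^2\,\v w^\top\Sigma\v w\qquad\text{whenever }|v_i|\leq w_i\text{ for all }i.
\]
It is the largest factor by which the standard deviation of a long portfolio of the $\ln X_i$ can grow when positions are reduced or reversed. Rescaling the coordinates shows that it depends only on the correlation matrix. Thus, for $K\geq\kappa(\Sigma)$,
\begin{equation}
\label{uncond}
\Big\|\sum_iv_i\v u_i\Big\|\leq K\Big\|\sum_iw_i\v u_i\Big\|\qquad\text{whenever }|v_i|\leq w_i\text{ for all }i.
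\end{equation}

\begin{lem}[Bounds on the Index]
\label{lem:index}\leavevmode
\begin{enumerate}
\item $\kappa(\Sigma)=1$ if and only if $\Sigma_{ij}\geq0$ for all $i,j$.
\item $\kappa^2(\Sigma)$ is at most the condition number of the correlation matrix.
\item Suppose several Black-Scholes assets, with instantaneous covariance matrix $\m C$, are observed at times $0<t_1<\cdots<t_n$, so that $\Sigma=\m C\otimes(\min(t_j,t_l))_{j,l}$. Then $\kappa(\Sigma)\leq\kappa(\m C)$.
\end{enumerate}
\end{lem}
\begin{proof}
In part 1, sufficiency follows by comparing the two quadratic forms term by term. For necessity take $\v w=\v e_i+\v e_j$ and $\v v=\v e_i-\v e_j$. Part 2 follows from $\|\v v\|\leq\|\v w\|$. For part 3, let $t_0=0$ and let $\v V_j$ be the sum of the blocks of $\v v$ that belong to $t_j,\ldots,t_n$. Then $\v v^\top\Sigma\v v=\sum_j(t_j-t_{j-1})\v V_j^\top\m C\v V_j$, and $|\v V_j|$ is bounded componentwise by the corresponding sum for $\v w$.
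\end{proof}

\section{Estimation of the Right Tail in the Pre-Limit}
\label{sec:est}

\subsection{Mixture Estimator}

Given a set $\cc M\subset\bb R^d$ of $N$ tilting vectors, define the unbiased estimator
\begin{equation}
\label{est}
\hat\ell=\frac{\phi(\v Z)}{q(\v Z)}\,\bb I\{\v Z\in A\},\qquad \v Z\sim q(\v z)=\frac1N\sum_{\v\mu\in\cc M}\phi(\v z-\v\mu).
\end{equation}
We count operations in the usual real-number model of simulation. Arithmetic, comparisons, elementary functions and the generation of a uniform or normal variate each cost one unit.

\begin{thm}[Uniform Efficiency]
\label{thm:main}
For each integer $m\geq2$ there is a constant $C_m$ with the following property. Let $d\geq1$, $\v\nu\in\bb R^d$, $\gamma>0$ and the positive definite matrix $\Sigma$ be arbitrary. Let $K\geq\kappa(\Sigma)$ be an integer, and put
\[
Q=\exp\{C_mK^2\ln^4(2Kd+L)\}.
\]
From $(\v\nu,\Sigma,\gamma,K)$, the algorithm of Section~\ref{sec:alg} computes a set $\cc M$ of size $N\leq Q$ in at most $Q$ operations. One replication of \eqref{est} takes at most $Q$ operations, and
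\[
\bb E_q\hat\ell^{\,m}\leq Q\,\ell^m.
\]
If all correlations are nonnegative, one may take $K=1$.
\end{thm}

\subsection{Construction of the Tilts}
\label{sec:alg}

The function $S$ is convex, and its gradient is a positive combination of the linearly independent vectors $\v u_i$. Hence the unit normal
\[
\v n(\v z)=\nabla S(\v z)/\|\nabla S(\v z)\|
\]
is defined everywhere. The natural length of a tilt is the unknown number $r_*=\Pb^{-1}(\ell)$. To bound it, let $R$ be the first of the numbers $1,2,4,\ldots$ for which $\sum_i\exp(\nu_i+\sigma_iR)\geq\gamma$, and set
\[
T=3KdR,\qquad\Lambda=\ln T>1.
\]

\begin{lem}[Geometry of the Rare Event]
\label{lem:geom}\leavevmode
\begin{enumerate}
\item If $\v z\in A$, then $\{\v z':\v n(\v z)^\top(\v z'-\v z)\geq0\}\subseteq A$ and $\|\v z\|\geq\v n(\v z)^\top\v z\geq r_*$.
\item $r_*\leq T$ and $\Lambda=\cc O(\ln(2Kd+L))$, with an absolute constant.
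\item Let $0<r\leq r_*$ and $\Gamma=\gamma-S(\v0)$. Then $0<\Gamma\leq\|\v z\|\,\|\nabla S(\v z)\|$ for all $\v z\in A$. Moreover, $\exp(\nu_i+r\sigma_i)\leq4\Gamma$ whenever $r\sigma_i\geq2$.
\end{enumerate}
\end{lem}

For $r>0$ and a unit vector $\v\theta$, define the \emph{deficit} of a point $\v z$ by $\Delta_{\v\theta}(\v z)=r(r-\v\theta^\top\v z)$. It measures how well the tilt $r\v\theta$ serves that point, because
\begin{equation}
\label{lr}
\phi(\v z)/\phi(\v z-r\v\theta)=\exp\{-r^2/2+\Delta_{\v\theta}(\v z)\}.
\end{equation}
Every point has deficit at most $r^2$ for one of the directions $\pm\v e_1$. We shall halve this bound repeatedly, discarding a small part of $A$ each time. The parameters are
\begin{gather*}
c=24m+22,\qquad\zeta=\frac1{288c^2},\qquad\delta=\frac{\zeta}{40c^2K\Lambda},\qquad k=\Big\lceil\frac{4(m+1)}{\delta^2}\Big\rceil,\\
N_1=d+(2m/\delta+1)(2d+1)^k,\qquad D_*=3+4\Lambda\ln N_1 .
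\end{gather*}
For fixed $m$ we have $\ln N_1=\cc O(K^2\Lambda^3)$ and $D_*=\cc O(K^2\Lambda^4)$. Also $\delta^2D_*\geq4\ln(2d)$ and $D_*\geq4c$.

Given $r$, $\v\theta$ and a level $D>0$, let $\m P$ be the orthogonal projection onto $\v\theta^\perp$, and let $\cc V=\{\pm\m P\v u_i/\|\m P\v u_i\|:\m P\v u_i\neq\v0\}$. Consider the points
\begin{equation}
\label{probe}
\hat{\v z}=\Big(r+j\frac{\delta D}{r}\Big)\v\theta+\delta\sqrt D\,(\v v_1+\cdots+\v v_l),
\end{equation}
where $j$ is an integer with $|j|\leq m/\delta$, $0\leq l\leq k$, and $\v v_1,\ldots,\v v_l\in\cc V$, with repetitions allowed. Let $\cc N_r(\v\theta,D)$ consist of the normals $\v n(\hat{\v z})$ at all these points, together with $\v u_1,\ldots,\v u_d$. This set has at most $N_1$ elements. The algorithm is as follows.

\begin{enumerate}
\item \textbf{For each} $r\in\{1/T,2/T,\ldots,T\}$, set $D_j=2^{-j}r^2$ and let $J$ be the first index $j\geq0$ with $D_j<D_*$. Compute
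\[
\Theta_0(r)=\{\v e_1,-\v e_1\},\qquad\Theta_{j+1}(r)=\bigcup_{\v\theta\in\Theta_j(r)}\cc N_r(\v\theta,D_j),\quad 0\leq j<J.
\]
\item \textbf{Return} the set $\cc M$ consisting of $\v0$ and all the vectors $r\v\theta$ with $\v\theta\in\Theta_j(r)$, $0\leq j\leq J$.
\end{enumerate}

The analysis rests on the next lemma, which is proved in the Appendix along with Lemma~\ref{lem:geom}.

\begin{lem}[Halving the Deficit]
\label{lem:half}
Let $0<r\leq r_*$ and $D_*\leq D\leq r^2$. For every unit vector $\v\theta$,
\[
\bb P\Big(\v Z\in A,\ \Delta_{\v\theta}(\v Z)\leq D,\ \min_{\v\vartheta\in\cc N_r(\v\theta,D)}\Delta_{\v\vartheta}(\v Z)>D/2\Big)\leq5N_1e^{-r^2/2-mD}.
\]
\end{lem}

The idea is easiest to see when all $\sigma_i$ are of order $\Lambda/r$. With high probability, one of the points \eqref{probe} reproduces every $\v u_i^\top\v Z$ within about $\delta\sqrt D$. It therefore reproduces every summand with relative error about $\Lambda\delta\sqrt D/r$. By \eqref{uncond}, it reproduces the normal $\v n(\v Z)$ within an angle $\epsilon\approx K\Lambda\delta\sqrt D/r$, however small the gradient may be. An angular error $\epsilon$ causes a deficit of order $r^2\epsilon^2$, which is below $D/2$ for our choice of $\delta$. Summands with larger variance need more care, and they are the reason for including the directions $\v u_i$.

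\subsection{Efficiency of the Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $r\leq T$ and $D_*\geq2$, we always have $J\leq4\Lambda$. Also $|\Theta_j(r)|\leq2N_1^j$. Hence $N$, the cost of constructing $\cc M$ and the cost of one replication are all $\exp\{\cc O(K^2\Lambda^4)\}$. By part 2 of Lemma~\ref{lem:geom}, it remains to prove the same bound for $\bb E_q\hat\ell^{\,m}/\ell^m$. Writing $W=\phi/q$, we have
\[
\bb E_q\hat\ell^{\,m}=\bb E\big[W(\v Z)^{m-1}\bb I\{\v Z\in A\}\big].
\]
If $r_*<1$, then $\ell>1/7$. Since $\v0\in\cc M$ gives $W\leq N$, we get $\bb E_q\hat\ell^{\,m}\leq(7N)^{m-1}\ell^m$.

Otherwise $1\leq r_*\leq T$. Let $r$ be the largest grid value not exceeding $r_*$. Then $r^2\geq r_*^2-2$. The bound $\Pb(x)\geq e^{-x^2/2}/(2x\sqrt{2\pi})$ for $x\geq1$ gives
\begin{equation}
\label{mills}
\ell\leq e^{-r^2/2}\leq14T\ell.
\end{equation}
Let $U_j=\{\v z:\min_{\v\theta\in\Theta_j(r)}\Delta_{\v\theta}(\v z)\leq D_j\}$. By \eqref{lr}, $W\leq Ne^{-r^2/2+D_j}$ on $U_j$. For $j<J$, Lemma~\ref{lem:half} and a union bound give
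\[
\bb P\big(\v Z\in A\cap U_j\setminus U_{j+1}\big)\leq10N_1^{j+1}e^{-r^2/2-mD_j}\leq e^{-r^2/2-(m-1)D_j},
\]
because $10N_1^{4\Lambda}\leq e^{D_*}\leq e^{D_j}$. Since $U_0=\bb R^d$, each point of $A$ lies in $U_J$ or in some $U_j\setminus U_{j+1}$ with $j<J$. Summing over these sets and using \eqref{mills},
\[
\bb E_q\hat\ell^{\,m}\leq N^{m-1}e^{-mr^2/2}\big(e^{(m-1)D_*}+J\big)\leq N^{m-1}(14T)^m\big(e^{(m-1)D_*}+J\big)\ell^m.
\]
The factor multiplying $\ell^m$ is $\exp\{\cc O(K^2\Lambda^4)\}$.
\end{proof}

The bounds in this proof can be computed from the input, so a sufficient sample size is known before the simulation starts. The sample variance is reliable as well.

\begin{cor}[Accuracy and Second-Order Efficiency]
\label{cor}
Apply Theorem~\ref{thm:main} with $m=4$. Let $\bar\ell_n$ and $S_n^2$ be the mean and the unbiased sample variance of $n\geq2$ independent replications. Then
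\[
\bb P_q(|\bar\ell_n-\ell|>\varepsilon\ell)\leq\frac{Q}{n\varepsilon^2},\qquad\text{and, if }\ell\leq\tfrac12,\qquad\frac{\var_q(S_n^2)}{\var_q^2(\hat\ell)}\leq\frac{16Q^3}{n}.
\]
\end{cor}
\begin{proof}
The first bound is Chebyshev's inequality, since $\bb E_q\hat\ell^2\leq Q^{1/2}\ell^2$. For the second, $n\var_q(S_n^2)\leq2\bb E_q(\hat\ell-\ell)^4\leq4Q\ell^4$. Since $\v0\in\cc M$, we also have $\var_q(\hat\ell)\geq\ell^2\,\bb P_q(\v Z\notin A)\geq\ell^2/(2N)$.
\end{proof}

\section{Limits of Pre-Limit Efficiency}
\label{sec:lower}

\subsection{Negative Correlations}

The dependence on $K$ in Theorem~\ref{thm:main} belongs to the problem and not only to our estimator. In the next theorem an algorithm is an ordinary randomized algorithm that must succeed with probability at least $2/3$. Its input, of total bit length $b$, consists of rational $\v\nu$, $\gamma$ and positive definite $\Sigma$, and an integer $K\geq\kappa(\Sigma)$. The \emph{randomized exponential time hypothesis} states that, for some $\epsilon_0>0$, no randomized algorithm decides 3-SAT with $n$ variables in time $\cc O(2^{\epsilon_0n})$.

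\begin{thm}[Cost of Cancellation]
\label{thm:hard}\leavevmode
\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm approximates $\ell$ within a factor $e^d$ in time polynomial in $b+L$.
\item Under the randomized exponential time hypothesis, there are no constants $\epsilon,C>0$ for which an algorithm approximates $\ell$ within a factor $e^d$ in time $\exp\{CK^{2-\epsilon}\ln^C(b+L)\}$.
\end{enumerate}
Both statements remain true if all correlations between distinct $\ln X_i$ are required to be smaller in absolute value than any fixed positive constant.
\end{thm}

The proof, in the Appendix, builds a sum whose most likely way of reaching $\gamma$ reveals the largest clique of a given graph.

\subsection{Independent Summands}

For estimators of the form \eqref{est}, the quasi-polynomial bound cannot be replaced by a polynomial one. This is so even in the simplest model, and even with unequal mixture weights.

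\begin{thm}[Lower Bound for Mixtures of Tilts]
\label{thm:iid}
Let $\v\nu=\v0$, $\Sigma=\m I$ and $\gamma=d\sqrt e+\frac18\sqrt{de(e-1)}\,\ln d$. Then $L=(1+o(1))\ln^2(d)/128$. There is a constant $c_0>0$ such that, for all large $d$, every mixture $q=\sum_{j=1}^N\pi_j\phi(\cdot-\v\mu_j)$ with $N\leq\exp(c_0\ln^2d)$ gives
\[
\bb E_q\hat\ell^2\geq\exp(c_0\ln^2d)\,\ell^2.
\]
\end{thm}

At this threshold the sum is still in its normal regime, but a fixed fraction of its variance is nonlinear in $\v Z$ and cannot be exploited by a few shifts of the mean. The proof is in the Appendix.

\section{Conclusions}

For nonnegatively correlated log-normals, the right tail can be estimated at quasi-polynomial cost for every choice of means, variances and threshold. Positive correlation, which undermines the asymptotic estimators studied in \cite{BSM}, is thus the favorable case for worst-case computation. The obstacle is cancellation between summands. Under the randomized exponential time hypothesis, its cost is exponential in $\kappa^2$ in the sense of Theorems~\ref{thm:main} and~\ref{thm:hard}.

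These are complexity results. Our constants are far too large for the algorithm to be run as stated, and for a fixed model with $\gamma\uparrow\infty$ the bounds of \cite{ABJR,BSM,KH} are sharper. We have not determined the best power of the logarithm for mixtures of tilts, which lies between $2$ and $4$. Theorem~\ref{thm:iid} says nothing about estimators of other forms.

\appendix
\section*{Appendix}

We use Gaussian concentration \cite{BLM} in two forms. If $g$ is $\beta$-Lipschitz and $M$ is a median of $g(\v Z)$, then $\bb P(g(\v Z)\leq M-t)\leq e^{-t^2/(2\beta^2)}$ for $t\geq0$. If $\v Z$ has dimension $d$, then $\bb P(\|\v Z\|\geq\sqrt d+t)\leq e^{-t^2/2}$ for $t\geq0$.

\subsection*{Proof of Lemma~\ref{lem:geom}}
\begin{proof}
The inclusion in part 1 is the gradient inequality for the convex function $S$. It gives $\Pb(\v n(\v z)^\top\v z)\leq\ell=\Pb(r_*)$, which proves the rest of part 1.

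For part 2, let $\v p=\sum_iw_i\v u_i$ be the point of least norm in the convex hull of the $\v u_i$. Then $\v u_i^\top\v p\geq\|\v p\|^2$ for all $i$. Some $w_i$ is at least $1/d$, so \eqref{uncond} gives $\|\v p\|\geq1/(Kd)$. The point $\v z=KdR\,\v p/\|\v p\|$ therefore has $\v u_i^\top\v z\geq R$ for all $i$, and lies in $A$. By part 1, $r_*\leq KdR\leq T$. If $R>1$, then $\v Z\in A$ forces $\max_i\v u_i^\top\v Z>R/2$, so $\ell\leq de^{-R^2/8}$. Hence $R^2\leq\max\{1,8(\ln d+L)\}$, which gives the bound on $\Lambda$.

For part 3, part 1 shows that $S<\gamma$ on the open ball of radius $r$. Thus $\Gamma>0$ and $S(\pm r\v u_i)\leq\gamma$. For $\v z\in A$, convexity gives $\Gamma\leq S(\v z)-S(\v0)\leq\nabla S(\v z)^\top\v z$. Finally,
\[
\Gamma\geq\frac{S(r\v u_i)+S(-r\v u_i)}2-S(\v0)=\sum_je^{\nu_j}\big(\cosh(r\v a_j^\top\v u_i)-1\big)\geq e^{\nu_i}(\cosh(r\sigma_i)-1),
\]
and $\cosh x-1\geq e^x/4$ for $x\geq2$.
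\end{proof}

\subsection*{Proof of Lemma~\ref{lem:half}}

We first show that a direction close to the normal rarely has a large deficit.

\begin{lem}[From Normals to Deficits]
\label{lem:cap}
Let $2\leq r\leq r_*$, $0<\epsilon\leq1$ and $4\leq x_1\leq x_2$. For every unit vector $\v\vartheta$,
\[
\bb P\big(\v Z\in A,\ \|\v n(\v Z)-\v\vartheta\|\leq\epsilon,\ x_1\leq\Delta_{\v\vartheta}(\v Z)\leq x_2\big)\leq\exp\Big(-\frac{r^2}2+x_2-\frac{x_1^2}{32r^2\epsilon^2}\Big).
\]
\end{lem}
\begin{proof}
We may assume that $B=\{\v z\in A:\|\v n(\v z)-\v\vartheta\|\leq\epsilon\}$ is nonempty. Write points of $\bb R^d$ as $t\v\vartheta+\v y$ with $\v y\perp\v\vartheta$. For $\v z\in B$ we have $\v n(\v z)^\top\v\vartheta\geq1/2$, and the half-space in part 1 of Lemma~\ref{lem:geom} is $\{t\geq g_{\v z}(\v y)\}$, where
\[
g_{\v z}(\v y)=\frac{\v n(\v z)^\top\v z-(\v n(\v z)-\v\vartheta)^\top\v y}{\v n(\v z)^\top\v\vartheta}.
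\]
Each $g_{\v z}$ is $2\epsilon$-Lipschitz and positive at $\v0$. So $g=\inf_{\v z\in B}g_{\v z}$ is finite and $2\epsilon$-Lipschitz, and
\[
\{t>g(\v y)\}\subseteq A,\qquad B\subseteq\{t\geq g(\v y)\}.
\]
Let $\v Y$ be the projection of $\v Z$ onto $\v\vartheta^\perp$, which is independent of $\v\vartheta^\top\v Z$, and let $M$ be a median of $g(\v Y)$. The first inclusion gives $\Pb(M)/2\leq\ell\leq\Pb(r)$. A shift of the integration variable shows that $\Pb(r-2/r)\geq e^{2-2/r^2}\Pb(r)>2\Pb(r)$. Hence $M\geq r-2/r$.

On the event in the lemma, the second inclusion gives $g(\v Y)\leq r-x_1/r\leq M-x_1/(2r)$. This has probability at most $\exp\{-x_1^2/(32r^2\epsilon^2)\}$. It is independent of the event $\Delta_{\v\vartheta}(\v Z)\leq x_2$, which has probability at most $e^{-r^2/2+x_2}$ by \eqref{lr}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Write $\cc N=\cc N_r(\v\theta,D)$ and
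\[
\v G=\v Z-r\v\theta,\qquad\rho^2=2(m+1)D,\qquad h=\delta\sqrt D,\qquad\eta=\sqrt D/r.
\]
Note that $2\leq r\leq T$ and $1/T\leq\eta\leq1$. For a unit vector $\v\vartheta$ put
\[
H(\v\vartheta)=D+r^2\|\v\vartheta-\v\theta\|^2\in[D,5r^2].
\]

\emph{Step 1: exceptional events.} By \eqref{lr}, for every real $x$ and every Borel set $B$,
\begin{equation}
\label{shift}
\bb P(\Delta_{\v\theta}(\v Z)\leq x,\ \v G\in B)\leq e^{-r^2/2+x}\,\bb P(\v Z\in B).
\end{equation}
We discard the following events:
\begin{itemize}
\item[(a)] $\Delta_{\v\theta}(\v Z)<-mD$;
\item[(b)] $|(\v\vartheta-\v\theta)^\top\v G|>\rho\|\v\vartheta-\v\theta\|$ for some $\v\vartheta\in\cc N$;
\item[(c)] $\|\v G\|>\sqrt d+\rho$;
\item[(d)] $\v g^\top\v G-\|\v g\|^2/2>kh^2/2$ for some $\v g=h(\v v_1+\cdots+\v v_k)$ with all $\v v_i\in\cc V$.
\end{itemize}
If $\v G$ were standard normal, (b) would have probability at most $N_1e^{-(m+1)D}$, and (c) at most $e^{-(m+1)D}$. By Markov's inequality for $\exp(\v g^\top\v G-\|\v g\|^2/2)$, and because $h^2\geq4\ln(2d)$, (d) would have probability at most
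\[
(2d)^ke^{-kh^2/2}\leq e^{-kh^2/4}\leq e^{-(m+1)D}.
\]
Apply \eqref{shift} with $x=-mD$ to (a), and with $x=D$ to (b)--(d). The discarded part of $\{\Delta_{\v\theta}(\v Z)\leq D\}$ has probability at most $(N_1+3)e^{-r^2/2-mD}$.

In Steps 2--4, fix a point $\v Z$ that lies in the event of the lemma and in none of (a)--(d).

\emph{Step 2: the deficit is comparable to $H$.} Let $\v\vartheta\in\cc N$ and $s=\|\v\vartheta-\v\theta\|$. Since $(\v\vartheta-\v\theta)^\top\v\theta=-s^2/2$,
\[
\Delta_{\v\vartheta}(\v Z)=\Delta_{\v\theta}(\v Z)+r^2s^2/2-r(\v\vartheta-\v\theta)^\top\v G.
\]
The last term is at most $rs\rho\leq r^2s^2/4+\rho^2$ in absolute value, and $-mD\leq\Delta_{\v\theta}(\v Z)\leq D$. Hence
\[
r^2s^2/4-(3m+2)D\leq\Delta_{\v\vartheta}(\v Z)\leq3r^2s^2/4+(2m+3)D.
\]
The left inequality gives $H(\v\vartheta)\leq4\Delta_{\v\vartheta}(\v Z)+(12m+9)D$. By assumption $D<2\Delta_{\v\vartheta}(\v Z)$. Therefore
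\begin{equation}
\label{comp}
H(\v\vartheta)/c\leq\Delta_{\v\vartheta}(\v Z)\leq cH(\v\vartheta)\qquad\text{for all }\v\vartheta\in\cc N.
\end{equation}
In particular, put $s_i=\|\v u_i-\v\theta\|$, $H_i=H(\v u_i)$ and $t_i=r-\v u_i^\top\v Z$. Since $\v u_i\in\cc N$,
\begin{equation}
\label{ti}
1/T\leq H_i/(cr)\leq t_i\leq5cr.
\end{equation}

\emph{Step 3: greedy approximation.} Start from $\v g=\v0$. While some $\v v\in\cc V$ has $\v v^\top(\v G-\v g)>h$, replace $\v g$ by $\v g+h\v v$. Each replacement increases $\v g^\top\v G-\|\v g\|^2/2$ by more than $h^2/2$. Since (d) fails, the procedure stops after fewer than $k$ replacements. At that time, for all $i$,
\[
|(\m P\v u_i)^\top(\v G-\v g)|\leq h\|\m P\v u_i\|\leq hs_i.
\]
Next, $|\v\theta^\top\v G|=|\Delta_{\v\theta}(\v Z)|/r\leq mD/r$. So some integer $j$ with $|j|\leq m/\delta$ satisfies $|\v\theta^\top\v G-j\delta D/r|\leq\delta D/r$. The point $\hat{\v z}=(r+j\delta D/r)\v\theta+\v g$ is of the form \eqref{probe}. Using $\v g\perp\v\theta$, then $\sqrt D+rs_i\leq\sqrt{2H_i}$, and then \eqref{ti}, we get
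\begin{equation}
\label{approx}
|\v u_i^\top(\v Z-\hat{\v z})|\leq\frac{\delta\sqrt D}r\big(\sqrt D+rs_i\big)\leq2c\delta\sqrt{D/H_i}\;t_i\leq t_i/2.
\end{equation}

\emph{Step 4: comparison of the normals.} Write
\[
\nabla S(\v Z)=\sum_iw_i\v u_i,\qquad\nabla S(\hat{\v z})=\sum_i\hat w_i\v u_i,\qquad\beta=\|\nabla S(\v Z)\|.
\]
Here $w_i=\sigma_i\exp(\nu_i+r\sigma_i-\sigma_it_i)$ and $\hat w_i=w_i\exp\{\sigma_i\v u_i^\top(\hat{\v z}-\v Z)\}$. Split the indices into
\[
I_0=\{i:\sigma_it_i>10c\Lambda\},\qquad I_1=\{i\notin I_0:s_i\geq1\},\qquad I_2=\{i\notin I_0:s_i<1\}.
\]

For $i\in I_0$, \eqref{ti} gives $r\sigma_i\geq2$. By part 3 of Lemma~\ref{lem:geom} and \eqref{approx}, both $w_i$ and $\hat w_i$ are at most
\[
4\Gamma\sigma_ie^{-\sigma_it_i/2}\leq(8\Gamma/t_i)\,e^{-\sigma_it_i/4}\leq8\Gamma T^{1-5c/2},
\]
where we used $xe^{-x/4}\leq2$. Since (c) fails, $\|\v Z\|\leq r+\sqrt d+\rho\leq cT$, and so $\Gamma\leq cT\beta$. Using $d\leq T$, $T\geq3$ and $c\geq70$,
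\begin{equation}
\label{I0}
\sum_{i\in I_0}|\hat w_i-w_i|\leq8cT^{3-5c/2}\beta\leq\zeta\beta/T\leq\zeta\eta\beta.
\end{equation}

For $i\notin I_0$, \eqref{approx} and the choice of $\delta$ give $|\ln(\hat w_i/w_i)|\leq\frac{\zeta}{2K}\sqrt{D/H_i}$. Hence
\begin{equation}
\label{rel}
|\hat w_i-w_i|\leq\frac\zeta K\sqrt{D/H_i}\;w_i,\qquad\text{where }\sqrt{D/H_i}\leq1\text{ and }s_i\sqrt{D/H_i}\leq\eta.
\end{equation}
On $I_1$ this bound is at most $\zeta\eta w_i/K$, so \eqref{uncond} gives
\begin{equation}
\label{I1}
\Big\|\sum_{i\in I_1}(\hat w_i-w_i)\v u_i\Big\|\leq\zeta\eta\beta.
\end{equation}
On $I_2$ we have $\v u_i^\top\v\theta\geq1/2$. Therefore $\sum_{I_2}w_i\leq2\|\sum_{I_2}w_i\v u_i\|\leq2K\beta$, again by \eqref{uncond}. Now \eqref{rel} yields
\begin{equation}
\label{I2}
\Big|\sum_{i\in I_2}(\hat w_i-w_i)\Big|\leq2\zeta\beta,\qquad\Big\|\sum_{i\in I_2}(\hat w_i-w_i)(\v u_i-\v\theta)\Big\|\leq2\zeta\eta\beta.
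\end{equation}

Put $\v n=\v n(\v Z)$ and $\v\vartheta=\v n(\hat{\v z})\in\cc N$. By \eqref{I0}, \eqref{I1} and \eqref{I2},
\[
\nabla S(\hat{\v z})/\beta=\v n+\alpha\v\theta+\v\xi=(1+\alpha)\v n+\alpha(\v\theta-\v n)+\v\xi,\qquad|\alpha|\leq2\zeta,\quad\|\v\xi\|\leq4\zeta\eta.
\]
Nonzero vectors satisfy $\big\|\v x/\|\v x\|-\v y/\|\v y\|\big\|\leq2\|\v x-\v y\|/\|\v y\|$. Taking $\v y=(1+\alpha)\v n$, whose norm is at least $1/2$, we obtain $\|\v\vartheta-\v n\|\leq8\zeta\|\v\theta-\v n\|+16\zeta\eta$. Since $\|\v\theta-\v n\|\leq\|\v\theta-\v\vartheta\|+\|\v\vartheta-\v n\|$ and $8\zeta\leq1/2$, it follows that
\begin{equation}
\label{close}
\|\v\vartheta-\v n(\v Z)\|\leq16\zeta\|\v\vartheta-\v\theta\|+32\zeta\eta\leq36\zeta\sqrt{H(\v\vartheta)}/r.
\end{equation}

\emph{Step 5: conclusion.} We have shown that, outside (a)--(d), the event of the lemma forces \eqref{comp} and \eqref{close} for some $\v\vartheta$ in the deterministic set $\cc N$. Fix $\v\vartheta\in\cc N$ and write $H=H(\v\vartheta)$. Apply Lemma~\ref{lem:cap} with $\epsilon=36\zeta\sqrt H/r\leq1$, $x_1=H/c\geq4$ and $x_2=cH$. The probability that $\v Z\in A$ and that both inequalities hold for this $\v\vartheta$ is at most
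\[
\exp\Big(-\frac{r^2}2+cH-\frac{H}{32\cdot36^2c^2\zeta^2}\Big)=\exp\Big(-\frac{r^2}2+(c-2c^2)H\Big)\leq e^{-r^2/2-mD}.
\]
Summing over $\cc N$ and adding the discarded events gives at most $(2N_1+3)e^{-r^2/2-mD}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
Let a graph have $n$ vertices and clique number $\omega$, and let $2\leq k\leq n$. Deciding whether $\omega\geq k$ is NP-complete. Under the randomized exponential time hypothesis it cannot be done in randomized time $2^{o(n)}$ \cite{IPZ}. We reduce this problem to the approximation of $\ell$, taking $n$ large throughout.

Write $j\sim l$ for ordered pairs of adjacent vertices, and define on $\bb R^n$
\[
p(\v x)=\sum_{j\sim l}x_j^2x_l^2,\qquad\chi(\v x)=1+\frac1{10n^2}\sum_{j\sim l}(x_j^2-1)(x_l^2-1).
\]
The Motzkin--Straus theorem \cite{MS} states that $\max_{\|\v x\|=1}p(\v x)=1-1/\omega$.

\emph{A random sum of exponentials.} Let $d=n^{16}$ and draw independent $\v\xi_1,\ldots,\v\xi_d\sim\mathsf N(\v0,\m I_n)$. Let $\m B$ have columns $\v\xi_i/\sqrt n$, and put
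\[
F_0(\v x)=\frac1d\sum_{i=1}^d\chi(\v\xi_i)\exp(\v\xi_i^\top\v x/\sqrt n).
\]
A standard normal $\xi$ satisfies $\bb E(\xi^2-1)e^{t\xi}=t^2e^{t^2/2}$. Hence
\[
\bb EF_0(\v x)=e^{\|\v x\|^2/(2n)}\Big(1+\frac{p(\v x)}{10n^4}\Big).
\]
With probability $1-o(1)$, the following all hold.
\begin{itemize}
\item[(i)] $n/2\leq\|\v\xi_i\|^2\leq2n$ for all $i$, and $|\v\xi_i^\top\v\xi_j|\leq n^{2/3}$ for all $i\neq j$.
\item[(ii)] $|F_0(\v x)-\bb EF_0(\v x)|\leq n^{-7}$ for all $\|\v x\|\leq1$.
\item[(iii)] $\|\v v\|/2\leq\|\m B\v v\|\leq2\|\v v\|$ for all $\v v$ with at most $s=\lfloor c'n/\ln n\rfloor$ nonzero entries, where $c'>0$ is an absolute constant.
\end{itemize}
Item (i) follows from standard tail bounds and a union bound. Item (iii) is the restricted isometry property of Gaussian matrices \cite[Theorem 5.2]{BDDW}. For (ii), the map $\Psi(\v x)=(\v x^{\otimes j}/\sqrt{j!})_{j\geq0}$ takes values in a Hilbert space and satisfies $\langle\Psi(\v x),\Psi(\v y)\rangle=e^{\v x^\top\v y}$. Thus $F_0(\v x)$ is the inner product of $\Psi(\v x)$ with an average of $d$ independent vectors. By the Cauchy--Schwarz inequality,
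\[
\bb E\sup_{\|\v x\|\leq1}|F_0(\v x)-\bb EF_0(\v x)|^2\leq\frac ed\,\bb E\big[\chi(\v\xi_1)^2e^{\|\v\xi_1\|^2/n}\big]=\cc O(n^{-16}),
\]
where we used $|\chi(\v x)-1|\leq(\|\v x\|^2+n)^2/(10n^2)$. Markov's inequality gives (ii). From now on assume (i)--(iii). The last bound on $\chi$ then shows that $\chi(\v\xi_i)\geq1/10$ for all $i$.

\emph{The instance.} Define
\[
\v b_i=\Big(\frac1{2n},\ \frac{\v\xi_i}{\sqrt n},\ n^{-7}\v e_i\Big)\in\bb R^{1+n+d},\qquad F(\v y)=\frac1d\sum_{i=1}^d\chi(\v\xi_i)e^{\v b_i^\top\v y}.
\]
Since $\|\v b_i\|\leq2$, the function $\ln F$ is $2$-Lipschitz. For $\v y=(t,\v x,\v x')$ in the unit ball, (ii) gives
\[
\ln F(\v y)=\frac{t+\|\v x\|^2}{2n}+\frac{p(\v x)}{10n^4}+\cc O(n^{-7}).
\]
For given $t$, the maximum of the first two terms is
\[
\frac5{8n}-\frac{(t-1/2)^2}{2n}+\frac{(1-t^2)^2(1-1/\omega)}{10n^4}.
\]
Because $(1-t^2)^2=9/16+\cc O(|t-1/2|)$, we conclude that
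\begin{equation}
\label{opt}
\max_{\|\v y\|\leq1}\ln F(\v y)=f(\omega)+\cc O(n^{-7}),\qquad f(\omega)=\frac5{8n}+\frac{9(1-1/\omega)}{160n^4}.
\end{equation}
Let $\lambda=n^{15}$, and take
\[
\nu_i=\ln(\chi(\v\xi_i)/d),\qquad\Sigma_{ij}=\v b_i^\top\v b_j/\lambda^2,\qquad\ln\gamma=\tfrac12\big(f(k-1)+f(k)\big).
\]
The matrix $\Sigma$ is positive definite, and its off-diagonal correlations are $o(1)$ by (i). The log-normal sum has the law of $F(\v Z/\lambda)$, with $\v Z$ standard normal in $\bb R^{1+n+d}$.

\emph{The gap.} Note that $f(k)-f(k-1)\geq9/(160n^6)$, and put $\tau=n^{-6}/50$. If $\omega\geq k$, then by \eqref{opt} the rare event contains a point of norm at most $\lambda$. By convexity it contains a half-space through that point, so $\ell\geq\Pb(\lambda)\geq e^{-\lambda^2/2}/(6\lambda)$.

If $\omega<k$, then $\ln F\leq\ln\gamma-\tau$ on the unit ball. The rare event then requires $\|\v Z\|\geq\lambda(1+\tau/2)$. Since $\sqrt{1+n+d}\leq\lambda\tau/4$,
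\[
\ell\leq\exp\{-\lambda^2(1+\tau/4)^2/2\}\leq\exp\{-\lambda^2/2-n^{24}/200\}.
\]
The two bounds differ by a factor larger than $e^{3d}$, so an approximation within $e^d$ decides whether $\omega\geq k$. In both cases $\ln F(2,\v0,\v0)=1/n+\cc O(n^{-7})>\ln\gamma$. Hence $\ell\geq\Pb(2\lambda)$ and $L=\cc O(n^{30})$.

\emph{The cancellation index.} We use the block decomposition familiar from compressed sensing \cite{CRT}. Sort the entries of $\v v\in\bb R^d$ by decreasing absolute value and cut them into blocks of length $s$. The Euclidean norms of all blocks after the first add up to at most $\|\v v\|_1/\sqrt s$. Applying (iii) to each block gives
\[
\|\m B\v v\|\leq2\|\v v\|+2\|\v v\|_1/\sqrt s,\qquad\|\v v\|\leq2\|\m B\v v\|+5\|\v v\|_1/\sqrt s.
\]
Let $|v_i|\leq w_i$ for all $i$. Use the first inequality for $\v v$ and the second for $\v w$. Since the first coordinate of $\sum_iw_i\v b_i$ is $\|\v w\|_1/(2n)$,
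\[
\|\m B\v v\|\leq4\|\m B\v w\|+12\|\v w\|_1/\sqrt s\leq\big(4+24n/\sqrt s\big)\Big\|\sum_iw_i\v b_i\Big\|.
\]
The remaining coordinates of $\sum_iv_i\v b_i$ are bounded in absolute value by those of $\sum_iw_i\v b_i$. Thus $\kappa(\Sigma)\leq5+24n/\sqrt s$, and we may supply an integer $K$ with $K^2=\cc O(n\ln n)$.

Finally, compute the $\v b_i$, the $\nu_i$ and $\gamma$ only to $n$ binary places, and form $\Sigma$ from the rounded vectors. This changes $\ln(F/\gamma)$ by $2^{-\Omega(n)}$ on the ball of radius $2$, and changes $\sum_iv_i\v b_i$ by at most $2^{-\Omega(n)}\|\v v\|_1$. The gap and the order of $K$ are unaffected. The reduction takes randomized polynomial time, and $b+L$ is polynomial in $n$. An algorithm as in part 1, stopped at its time bound, would therefore decide the clique problem in randomized polynomial time. One as in part 2 would decide it in time $2^{o(n)}$.
\end{proof}

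\subsection*{Proof of Theorem~\ref{thm:iid}}
\begin{proof}
Let $r=\ln(d)/8$ and $V=e(e-1)=\var(X_1)$. Define
\[
\psi(x)=\min(e^x,d^{1/4})-\sqrt e,\qquad U=\frac1{\sqrt{dV}}\sum_{i=1}^d\psi(Z_i).
\]
The event $\{U\geq r\}$ is contained in $\{\v Z\in A\}$, and their difference has probability at most $d\,\Pb(2r)\leq e^{-2r^2+8r}$.

Fix $s\in\bb R$ and $t\geq0$. For a unit vector $\v\theta$, put $x_i=tr\theta_i$ and $\beta=sr/\sqrt{dV}$. Then
\[
\ln\bb Ee^{srU+tr\v\theta^\top\v Z}=\frac{t^2r^2}2+\sum_{i=1}^d\ln\bb Ee^{\beta\psi(Z_i+x_i)}.
\]
We have $\sup|\beta\psi|=\cc O(rd^{-1/4})$. At most $t^2r^4$ indices have $|x_i|>1/r$, so together they contribute $o(1)$ to the sum. For the other indices, $\psi(Z_i+x_i)$ has mean $\sqrt e\,x_i+\cc O(x_i^2+1/d)$ and variance $V+o(1)$, uniformly. Each of them therefore contributes
\[
\beta\sqrt e\,x_i+\cc O\big(|\beta|(x_i^2+1/d)\big)+(1+o(1))\beta^2V/2.
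\]
Now $\sum_i|x_i|\leq tr\sqrt d$, $\sum_ix_i^2=t^2r^2$ and $\sqrt{e/V}<0.8$. Hence, uniformly in $\v\theta$,
\begin{equation}
\label{mgf}
\ln\bb Ee^{srU+tr\v\theta^\top\v Z}\leq\frac{r^2}2\big(s^2+1.6|s|t+t^2\big)+o(r^2),
\end{equation}
with equality when $t=0$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $U/r$ satisfies a large deviation principle with speed $r^2$ and rate function $x^2/2$. So both $\bb P(U\geq r)$ and $\ell$ equal $e^{-r^2/2+o(r^2)}$, which proves the claim about $L$.

Markov's inequality and \eqref{mgf} with $s=1$ and $t=0.1$ give
\[
\bb P(U\geq r,\ \v\theta^\top\v Z\geq0.9r)\leq e^{-0.505r^2+o(r^2)}.
\]
Suppose that $N\leq e^{0.004r^2}$. By a union bound, the event that $U\geq r$ and $\v\mu_j^\top\v Z\leq0.9r\|\v\mu_j\|$ for all $j$ still has probability $e^{-r^2/2+o(r^2)}$. On this event,
\[
q(\v Z)/\phi(\v Z)=\sum_j\pi_j\exp\big(\v\mu_j^\top\v Z-\|\v\mu_j\|^2/2\big)\leq e^{0.405r^2}.
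\]
Consequently
\[
\bb E_q\hat\ell^2=\bb E\Big[\frac{\phi(\v Z)}{q(\v Z)}\bb I\{\v Z\in A\}\Big]\geq e^{-0.905r^2+o(r^2)}=\ell^2e^{0.095r^2+o(r^2)}.
\]
The theorem follows with $c_0=0.004/64$.
\end{proof}

\end{document}
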